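# A Second Snapshot Saves Exactly One Logarithm in Stable Hankel Completion of Damped Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many array elements can be saved by choosing the active elements of one snapshot from the data of an earlier one. The signal is a sum of $r$ possibly damped exponentials on an $n$-element uniform linear array, with $n/r$ large and with no separation or incoherence assumption. It must be recovered to a fixed accuracy in the Hankel nuclear norm, under small adversarial perturbations. We show that the optimal number of elements is $\Theta(r\log^2(n/r))$ when the arrays are chosen in advance, and $\Theta(r\log(n/r))$ when they are chosen adaptively. Two snapshots and nuclear-norm minimization attain the second rate, for static or identically distributed Gaussian amplitudes. The lower bounds hold for every decoder and any number of snapshots. The gap relies on damping: for undamped sources, the saving is at most a factor $O(\log 2r)$. We also show that any rank-$r$ square Hankel matrix with known leverage scores is perfectly recovered, with any fixed probability below one, from $O(r\log(n/r))$ elements.

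**Index Terms:** Direction of arrival, Hankel matrix completion, leverage scores, adaptive sampling, damped exponentials.

## 1. Introduction

Subspace methods can estimate the directions of arrival (DOAs) of $r$ sources from one snapshot of a uniform linear array (ULA), because the Hankel matrix of the samples has rank at most $r$. The same holds for the damped exponentials of spectroscopy and system identification. When only some of the $n$ elements are active, the EMaC method [1] fills in the others by minimizing the nuclear norm of this matrix. Its guarantee requires $O(\mu r\log^4 n)$ uniformly random elements, where the incoherence parameter $\mu$ deteriorates for close or strongly damped sources. Guarantees without incoherence are known for Gaussian projections [2, 3], but these cannot be realized by switching elements on and off. Positive semidefinite Hankel matrices can be approximated from few entries by other means [4].

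For unstructured matrices, incoherence can be replaced by sampling according to leverage scores [5]. A two-phase procedure that first estimates the scores was suggested in [5] and analyzed in [6]. Bokaei, Razavikia, Amini and Rini [7] brought this idea to arrays, letting the first snapshot select the elements of the second. Their theorem assumes exact scores and uses on the order of $r^2\log^3 n$ elements times the average normalized score. It also requires the first row of the Hankel matrix to have leverage at least $1/(8\log n)$. The benefit of estimating the scores from a snapshot is supported there by simulations.

It is not evident that a provable benefit exists. Without perturbations, Prony's method needs only $2r$ fixed elements. With perturbations, adaptivity helps when arbitrary linear measurements are allowed [8]. However, robust recovery from Fourier samples needs $\Omega(r\log(n/r)/\log\log n)$ samples even when they are chosen adaptively [9].

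In this paper, we prove that the benefit exists and find its exact order. For recovery of possibly damped sources to a fixed accuracy under small adversarial perturbations, adaptivity saves a factor $\Theta(\log(n/r))$, and two snapshots suffice. The aperture has about $\log(n/r)$ relevant scales, and locating $r$ sources at one scale costs about $r\log(n/r)$ elements. An array chosen in advance must pay this price at every scale. We show that $O(r)$ elements per scale are enough to decide how to divide a single such budget among the scales.

Our analysis builds on several known ideas. The decomposition by scales is a finite version of the descriptions of trace-class Hankel operators by Peller [10] and Rochberg [11]. Random arithmetic progressions come from sparse Fourier algorithms [9], and geometrically shrinking stages come from [12]. The lower bounds use a packing argument as in [13].

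**Notations.** Indices start at zero, $n=2N-1$ with $N\ge2$, and $1\le r\le N$. For $y\in\mathbb C^n$, we write
$$\mathscr H(y)=(y[a+b])_{0\le a,b<N},\qquad \|y\|_{\mathscr H}=\|\mathscr H(y)\|_*,$$
where $\|\cdot\|_*$ is the nuclear norm. We set $\omega(\theta)=\exp(2\pi\mathrm i\theta)$ and $\|c\|_S=\sum_{t\in S}|c(t)|$. All projectors are orthogonal. The letter $C$ denotes universal constants that may change from line to line.

## 2. System Model

A *scene* with sources $z_1,\dots,z_r\in\mathbb C$ is a vector
$$x[k]=\sum_{\ell=1}^r b_\ell z_\ell^k,\qquad 0\le k<n. \tag{1}$$
Far-field sources have $|z_\ell|=1$, and damped sources have $|z_\ell|<1$. The sources may be arbitrarily close.

The scenes $x_1,x_2$ of the two snapshots share their sources. Their amplitude vectors each have the same circular complex Gaussian law $\mathcal{CN}(\bar b,\Sigma)$. The mean, the covariance and the dependence between the two snapshots are arbitrary and unknown. The case $\Sigma=0$ is an arbitrary *static* scene. We put $\alpha=\mathbb E\|x_1\|_{\mathscr H}$.

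We observe $y_1=x_1+w_1$ on a set $\Omega_1$, and then $y_2=x_2+w_2$ on a set $\Omega_2$. Each perturbation may depend on the scenes and on the arrays chosen so far, including the current one. It may not depend on later random choices. Given $y$ on $\Omega$, EMaC returns any
$$\widehat y\in\operatorname*{argmin}_{v\in\mathbb C^n}\ \|v\|_{\mathscr H}\quad\text{s.t.}\quad v|_\Omega=y|_\Omega. \tag{2}$$

Errors and perturbations are measured in $\|\cdot\|_{\mathscr H}$. This norm dominates the spectral norm of the Hankel matrix, which governs the accuracy of subspace methods. For scale, one undamped source of amplitude $b$ has norm $N|b|$, and $\|w\|_{\mathscr H}\le N\|w\|_2$.

## 3. Proposed Method

We group the rows of the Hankel matrix by their distance from its border.

**Definition 1.** The *depth* of row $a$ is $\min(a+1,N-a)$. For $i\ge0$, the *band* $D_i$ consists of the rows with depth in $[2^i,2^{i+1})$. The *band leverage scores* of a projector $P$ on $\mathbb C^N$ are
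$$\mu_i(P)=\sum_{a\in D_i}P_{aa}.$$

These scores sum to the rank of $P$. Up to normalization, the scores of [7] are averages of the same numbers $P_{aa}$ along anti-diagonals.

**Windows.** Starting from $k_0=0$, define
$$L_j=\min(k_j+1,\,n-k_j),\qquad k_{j+1}=k_j+\lceil L_j/100\rceil,$$
until the point $n-1$ is reached. Let $\phi_j$ be the piecewise linear sequence that equals $1$ at $k_j$, and equals $0$ at the other points $k_{j'}$ and outside the array. Then $\sum_j\phi_j=1$ on the array. Consecutive values of $L_j$ differ by at most a factor $2$, and the construction has the following properties:

- **(W1)** The sequence $\phi_j$ is supported in $|k-k_j|\le L_j/50$, and its increments are at most $200/L_j$ in absolute value.
- **(W2)** For every $L>0$, at most $C$ windows have $L_j\in[L,2L]$.

Fix a prime $p_j\in[2L_j,4L_j]$. Define $g_j(y)$ on $\mathbb Z_{p_j}$ by placing $\phi_j(k)y[k]$ at the residue of each $k\in\operatorname{supp}\phi_j$, and zero elsewhere. To *activate a residue* in window $j$ means to activate the element of $\operatorname{supp}\phi_j$ with that residue, if there is one. For $0<\eta<1$, we write
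$$i\sim_\eta j\quad\text{if}\quad \eta^2L_j/2<2^i\le 2L_j.$$
By (W2), each band is related to at most $C\log(2/\eta)$ windows. The same bound holds for the number of bands related to a window.

**Progressions.** Let $p$ be prime, let $B\ge1$ be an integer, and put $B'=\min(B,p)$. A *random $B$-progression* is the set $\{\sigma l:0\le l\le 2B'-2\}\subset\mathbb Z_p$, where $\sigma$ is uniform on $\mathbb Z_p\setminus\{0\}$. The values of a function $g$ on this set determine
$$\beta(g)=\frac p{B'}\,\Big\|\big(g(\sigma(l+l'))\big)_{0\le l,l'<B'}\Big\|_*. \tag{3}$$

Given $s>0$ and $\eta,\delta\in(0,1)$, put $s^{(q)}=72^{-q}s$ and $\eta^{(q)}=6^{-q}\eta/2$. For each $q\ge0$ with $s^{(q)}\ge1$, draw $T_q$ independent random $B_q$-progressions, where
$$B_q=\Big\lceil\frac{20s^{(q)}}{\eta^{(q)}}\Big\rceil,\qquad T_q=\Big\lceil\frac6{\eta^{(q)}}\log\Big(e+\frac{2^{q+1}p}{\delta s^{(q+1)}}\Big)\Big\rceil .$$
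Their union is denoted by $\Gamma(p,s,\eta,\delta)$.

**Definition 2.** Let $\rho=(\rho_i)$ be nonnegative, and let $\eta_0$ be the universal constant fixed in Appendix C. Put
$$s_j=9\eta_0^{-2}\sum_{i:\,i\sim_{\eta_0}j}\rho_i,\qquad s=\sum_js_j.$$
The *leveraged array* $\Omega(\rho,\delta)$ activates the residues $\Gamma(p_j,s_j,\eta_0,\delta s_j/s)$ in every window with $s_j\ge1$.

**Algorithm 1** (two-snapshot completion with parameters $B,\eta,\delta$).

1. In the first snapshot, activate one random $B$-progression in each window.
2. Compute $\beta_j=\beta(g_j(y_1))$ by (3).
3. Set $\rho_i=B\sum_{j:\,i\sim_\eta j}\beta_j\big/\sum_j\beta_j$. If all $\beta_j$ vanish, set $\rho=0$.
4. In the second snapshot, activate $\Omega(\rho,\delta)$.
5. Return a solution $\widehat y_2$ of (2) for the second snapshot.

The first snapshot is used only through the nuclear norms of small Hankel matrices. No source is located at that stage.

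## 4. Guarantees for Recovery

All proofs are given in the Appendix. The first result covers the whole procedure, including the estimation of the scores.

**Theorem 1.** For every $\varepsilon\in(0,1/2]$ there are a constant $C_\varepsilon\le\varepsilon^{-C}$ and parameters $B,\eta,\delta$, depending only on $r$ and $\varepsilon$, with the following property. Under the model of Section 2, Algorithm 1 activates at most $C_\varepsilon\, r\log(en/r)$ elements per snapshot, and with probability at least $1-\varepsilon$,
$$\|\widehat y_2-x_2\|_{\mathscr H}\le 4\|w_2\|_{\mathscr H}+C_\varepsilon\|w_1\|_{\mathscr H}+\varepsilon\alpha. \tag{4}$$

The last two terms come from estimating the scores. They disappear when upper bounds on the scores are given.

**Theorem 2.** Let $\delta\in(0,1)$ and $\sum_i\rho_i\le R$, where $R>0$. The array $\Omega(\rho,\delta)$ has at most
$$CR\log\Big(e+\frac n{R\delta}\Big)$$
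elements. Fix a projector $P$ with $\mu_i(P)\le\rho_i$ for all $i$. With probability at least $1-\delta$, every solution of (2) satisfies
$$\|\widehat y-y\|_{\mathscr H}\le3\|\mathscr H(y)-M\|_*, \tag{5}$$
simultaneously for all $y\in\mathbb C^n$ and all matrices $M=PMP^{\mathsf T}$.

With the exact scores of a rank-$r$ projector, we can take $R=r$. One array of $O(r\log(en/(r\delta)))$ elements then perfectly recovers every Hankel matrix whose columns lie in the range of $P$. Compared with [7], the size is linear in $r$, has one logarithm, and needs no condition on the first row. Our elements are drawn in progressions, whereas those of [7] are drawn independently.

Using bounds on the scores that hold for every scene gives single-snapshot arrays.

**Corollary 1.** There is a random array, depending only on $n,r,\delta$, with at most
$$Cr\log(en/r)\log(en/(r\delta))$$
elements and the following property. For each fixed scene $x$, with probability at least $1-\delta$, applying (2) to $y=x+w$ gives $\|\widehat y-x\|_{\mathscr H}\le4\|w\|_{\mathscr H}$ for all $w$. For undamped scenes, the factor $\log(en/r)$ can be replaced by $\log(2r)$.

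We now turn to the converse. A *scheme* takes finitely many snapshots of a static scene and applies an arbitrary decoder. It may be randomized. Its *cost* is the largest total number of activations that it makes. It is *non-adaptive* if its arrays do not depend on the data.

We call a scheme *$\nu$-reliable* if its output is within $1/20$ of $x$ with probability at least $2/3$, whenever $x$ is a scene (1) with all $|z_\ell|\le1$, the norm of $x$ is at most $1$, and each perturbation has norm at most $\nu$. All norms here are $\|\cdot\|_{\mathscr H}$.

**Theorem 3.** For each $\nu\in(0,1]$ there are $c_\nu,C_\nu>0$ such that the following hold when $n\ge C_\nu r$.

(a) Every $\nu$-reliable scheme has cost at least $c_\nu r\log(n/r)$, even if reliability is required only for undamped scenes.

(b) Every non-adaptive $\nu$-reliable scheme has cost at least $c_\nu r\log^2(n/r)$.

Take $\varepsilon=1/40$ in Theorem 1 and $\delta=1/3$ in Corollary 1. Both schemes are then $\nu$-reliable for all $\nu$ below a universal constant. For each such fixed $\nu$ and $n\ge C_\nu r$, the optimal costs are as follows.

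| Sources | Non-adaptive | Adaptive, two or more snapshots |
|---|---|---|
| Damping allowed | $\Theta(r\log^2(n/r))$ | $\Theta(r\log(n/r))$ |
| Undamped | $O(r\log(2r)\log(n/r))$ | $\Theta(r\log(n/r))$ |

In particular, when $n/r$ is large, no decoder can reliably recover the scene from the first snapshot of Algorithm 1. That snapshot nevertheless contains enough information to design the second.

## 5. Conclusion

We found the order of the saving that adaptive array selection gives in stable Hankel completion at fixed accuracy. It is $\log(n/r)$ when damping is allowed, and two snapshots attain it. For undamped sources it is $O(\log 2r)$, so it does not grow with the aperture. Our constants are large, and we make no claim about small arrays. We also leave open whether the term $\varepsilon\alpha$ in (4) can be removed at the same cost.

## Appendix: Proofs

### A. Decomposition of Hankel matrices

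For $g$ on $\mathbb Z_p$, let $c(t)=\sum_kg(k)\omega(-kt/p)$ be its discrete Fourier transform. We write $c_j(y)$ for the transform of $g_j(y)$.

Suppose that $\phi(k)=\int\omega(k\theta)\,d\kappa(\theta)$ for a complex measure $\kappa$. Multiplying each entry $(a,b)$ of a matrix by $\phi(a+b)$ increases its nuclear norm by at most the factor $\|\kappa\|$. Indeed, multiplication by $\omega((a+b)\theta)$ acts by diagonal unitaries on both sides. We say that $\phi$ has *multiplier norm* at most $\|\kappa\|$.

For $\tau>0$, the trapezoid
$$V_\tau(k)=2\big(1-|k|/(2\tau)\big)_+-\big(1-|k|/\tau\big)_+$$
equals $1$ for $|k|\le\tau$ and $0$ for $|k|\ge2\tau$. It and its translates have multiplier norm at most $3$, since a centered triangle of height one is the Fourier transform of a probability measure.

**Lemma 1.** There is a universal $C_1\ge1$ such that $\sum_j\|c_j(y)\|_1\le C_1\|y\|_{\mathscr H}$ for all $y$.

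*Proof.* Let $\widehat\phi_j$ be the Fourier series with coefficients $\phi_j$. By Cauchy–Schwarz, Parseval and (W1),
$$\Big(\int_0^1|\widehat\phi_j|\Big)^2\le\int_0^1\frac{d\theta}{1+L_j^2|1-\omega(\theta)|^2}\cdot\sum_k\Big(\phi_j(k)^2+L_j^2\big(\phi_j(k+1)-\phi_j(k)\big)^2\Big)\le\frac C{L_j}\cdot CL_j .$$
Thus $\phi_j$ has multiplier norm at most $C$.

Let $I_j$ be the set of integers within $L_j/50$ of $\lfloor k_j/2\rfloor$, and let $J_j$ be the set of integers within $L_j/25$ of $\lceil k_j/2\rceil$. Both consist of valid row indices with depth in $[L_j/4,2L_j]$, and both have at most $p_j$ points. Also $|I_j|\ge L_j/50$. If $k\in\operatorname{supp}\phi_j$ and $a\in I_j$, then $k-a\in J_j$. Hence
$$c_j(y)(t)=\frac1{|I_j|}\sum_{a\in I_j,\,b\in J_j}\phi_j(a+b)\,y[a+b]\,\omega\big(-(a+b)t/p_j\big).$$
Every $I_j\times J_j$ matrix $W$ satisfies
$$\sum_t\Big|\sum_{a,b}W_{ab}\,\omega\big(-(a+b)t/p_j\big)\Big|\le p_j\|W\|_*.$$
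For rank one this follows from Cauchy–Schwarz and Parseval, and the general case follows from the singular value decomposition (SVD). Therefore $\|c_j(y)\|_1\le C\|\mathscr H(y)_{I_j,J_j}\|_*$.

By (W2), each index belongs to at most $C$ of the sets $I_j,J_j$. So $\sum_j\|u|_{I_j}\|_2\|v|_{J_j}\|_2\le C\|u\|_2\|v\|_2$ for all $u,v$. Applying this to the SVD of $\mathscr H(y)$ completes the proof. ∎

**Lemma 2.** There are symmetric matrices $A_{jt}$, $t\in\mathbb Z_{p_j}$, with $\|A_{jt}\|_*\le3$, such that
$$\mathscr H(y)=\sum_{j,t}c_j(y)(t)\,A_{jt}\quad\text{for all }y. \tag{6}$$
Let $0<\eta<1$, and let $Q_j$ be the coordinate projector onto the bands $i\sim_\eta j$. Then $\|(I-Q_j)A_{jt}\|_*\le3\eta$. Moreover, for every projector $P$ there are sets $S_j\subset\mathbb Z_{p_j}$ with
$$|S_j|\le9\eta^{-2}\sum_{i:\,i\sim_\eta j}\mu_i(P),\qquad \|PA_{jt}\|_*\le4\eta\quad\text{for }t\notin S_j. \tag{7}$$

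*Proof.* Put $\psi_j(k)=V_{L_j/50}(k-k_j)$. Let $A_{jt}$ be the Hankel matrix of the sequence $p_j^{-1}\psi_j(k)\omega(kt/p_j)$. We have $\psi_j=1$ on $\operatorname{supp}\phi_j$, and the points of $\operatorname{supp}\psi_j$ have distinct residues modulo $p_j$. By Fourier inversion, $\sum_tc_j(y)(t)A_{jt}=\mathscr H(\phi_jy)$. Summing over $j$ gives (6).

Let $R_j$ consist of the first $\min(N,2L_j)$ rows if $k_j\le N-1$, and of the last $\min(N,2L_j)$ rows otherwise. Then $A_{jt}$ is supported in $R_j\times R_j$. Let $v(\theta)$ have entries $\omega(a\theta)$ on $R_j$ and zero elsewhere. For a measure $\kappa$ with $\|\kappa\|\le3$,
$$A_{jt}=p_j^{-1}\int v(\theta+t/p_j)\,v(\theta+t/p_j)^{\mathsf T}\,d\kappa(\theta).$$
Since $|R_j|\le p_j$, every matrix $W$ satisfies
$$\|WA_{jt}\|_*\le p_j^{-1/2}\int\|Wv(\theta+t/p_j)\|_2\,d|\kappa|(\theta). \tag{8}$$
Taking $W=I$ gives $\|A_{jt}\|_*\le3$.

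The rows of $R_j$ have depth at most $2L_j$. Those outside the bands $i\sim_\eta j$ must therefore have depth below $\eta^2L_j$. There are at most $2\eta^2L_j\le\eta^2p_j$ such rows, so $W=I-Q_j$ gives the bound $3\eta$.

Finally, $\sum_tv(\theta+t/p_j)v(\theta+t/p_j)^{\mathsf H}\preceq p_jI$. By (8) and Cauchy–Schwarz, $\sum_t\|WA_{jt}\|_*^2\le9\|W\|_{\rm F}^2$. For $W=PQ_j$ we have $\|W\|_{\rm F}^2=\sum_{i\sim_\eta j}\mu_i(P)$. Thus $S_j=\{t:\|PQ_jA_{jt}\|_*>\eta\}$ satisfies (7). ∎

### B. Random progressions

We use the large sieve inequality [14]: if the points $\theta_v$ are $d$-separated modulo one, then
$$\sum_v\Big|\sum_{l=0}^{B-1}a_l\,\omega(l\theta_v)\Big|^2\le(B+d^{-1})\sum_l|a_l|^2.$$

**Lemma 3.** Fix $S\subset\mathbb Z_p$ and draw a random $B$-progression. There is a function $X:\mathbb Z_p\to[0,3]$, determined by $S$ and the step $\sigma$, with $\mathbb EX(t)\le5|S|/B$ for all $t$, such that every $g$ with transform $c$ satisfies
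$$\beta(g)\le\|c\|_1,\qquad \|c\|_S\le2\beta(g)+\sum_tX(t)|c(t)|. \tag{9}$$

*Proof.* First let $B\le p$, and put $u_t=B^{-1/2}(\omega(l\sigma t/p))_{0\le l<B}$. Then $\beta(g)=\|F\|_*$ for $F=\sum_tc(t)u_tu_t^{\mathsf T}$, which proves the first bound.

Let $S^\circ$ consist of those $v\in S$ for which $\sigma v/p$ is at distance at least $1/B$, modulo one, from $\sigma v'/p$ for every other $v'\in S$. The large sieve gives $\sum_{v\in S^\circ}u_vu_v^{\mathsf H}\preceq2I$. Applying Cauchy–Schwarz to the SVD of $F$, we obtain $\sum_{v\in S^\circ}|u_v^{\mathsf H}F\bar u_v|\le2\beta(g)$. Also,
$$c(v)=u_v^{\mathsf H}F\bar u_v-\sum_{t\ne v}c(t)(u_v^{\mathsf H}u_t)^2.$$
Thus (9) holds with
$$X(t)=\mathbf 1\{t\in S\setminus S^\circ\}+\sum_{v\in S^\circ\setminus\{t\}}|u_v^{\mathsf H}u_t|^2\le3.$$

For $v\ne t$, the residue $\sigma(v-t)$ is uniform on $\mathbb Z_p\setminus\{0\}$. The two points are therefore closer than $1/B$ with probability at most $2p/(B(p-1))\le4/B$. Parseval gives
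$$\mathbb E|u_v^{\mathsf H}u_t|^2=\frac{p/B-1}{p-1}\le\frac1B.$$
Hence $\mathbb EX(t)\le5|S|/B$.

If $B>p$, use the same argument with $B'=p$. Then $S^\circ=S$ and the $u_t$ are orthonormal, so $X=0$. ∎

**Lemma 4.** The set $\Gamma=\Gamma(p,s,\eta,\delta)$ has at most $C\eta^{-2}s\log(e+p/(s\delta))$ points. Fix $S$ with $|S|\le s$. With probability at least $1-\delta$, the transform of every $g$ vanishing on $\Gamma$ satisfies $\|c\|_S\le\eta\|c\|_1$.

*Proof.* The size is at most
$$\sum_q2B_qT_q\le C\eta^{-2}s\log\Big(e+\frac p{s\delta}\Big)\sum_{q\ge0}(q+1)2^{-q}.$$

Put $S^{(0)}=S$, and suppose that the earlier stages have produced a set $S^{(q)}$ with $|S^{(q)}|\le s^{(q)}$. Apply Lemma 3 to this set and each of the $T_q$ progressions of stage $q$. Let $\bar X$ be the average of the resulting functions, and define $S^{(q+1)}=\{t:\bar X(t)>\eta^{(q)}\}$. If $g$ vanishes on $\Gamma$, averaging (9) gives
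$$\|c\|_{S^{(q)}}\le\eta^{(q)}\|c\|_1+3\|c\|_{S^{(q+1)}}. \tag{10}$$

Conditionally on the earlier stages, each $X(t)$ lies in $[0,3]$ and has mean at most $\eta^{(q)}/4$. So $\mathbb Ee^{X(t)/3}\le\exp(\eta^{(q)}/6)$, and
$$\Pr\{\bar X(t)>\eta^{(q)}\}\le\exp(-T_q\eta^{(q)}/6)\le2^{-q-1}\delta s^{(q+1)}/p.$$
By Markov's inequality, $|S^{(q+1)}|\le s^{(q+1)}$ except with probability $2^{-q-1}\delta$.

With probability at least $1-\delta$, all stages succeed. The last set is then empty, because its size is below one. Iterating (10) and using $\sum_q3^q\eta^{(q)}\le\eta$ proves the claim. ∎

### C. Proofs of Theorem 2 and Corollary 1

Fix $\eta_0=1/(84C_1)$.

*Size of the array.* By (W2), $s\le CR$ and $\sum_j\sqrt{p_j}\le C\sqrt n$. The array is empty if $s=0$. Otherwise, Lemma 4 and Jensen's inequality give
$$|\Omega|\le C\sum_{j:\,s_j>0}s_j\log\Big(e+\frac{\sqrt{p_js/\delta}}{s_j}\Big)\le Cs\log\Big(e+\sum_j\sqrt{\frac{p_j}{s\delta}}\Big)\le Cs\log\Big(e+\frac n{s\delta}\Big).$$
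The last expression increases with $s$, which proves the size bound.

*Recovery.* Take the sets $S_j$ of Lemma 2 for $P$ and $\eta_0$. They satisfy $|S_j|\le s_j$, so they are empty when $s_j<1$. With probability at least $1-\delta$, the conclusion of Lemma 4 holds in all the other windows. On this event, (6) and (7) show that every $h$ vanishing on $\Omega$ satisfies
$$\|P\mathscr H(h)\|_*\le\sum_j\big(3\|c_j(h)\|_{S_j}+4\eta_0\|c_j(h)\|_1\big)\le7\eta_0C_1\|h\|_{\mathscr H}=\tfrac1{12}\|h\|_{\mathscr H}.$$

Put $\Delta=\mathscr H(\widehat y-y)$ and $\Delta'=(I-P)\Delta(I-P)^{\mathsf T}$. Since $\Delta$ is symmetric,
$$\|\Delta-\Delta'\|_*\le2\|P\Delta\|_*\le\tfrac16\|\Delta\|_*.$$
The matrices $M$ and $\Delta'$ have orthogonal row spaces and orthogonal column spaces, so their nuclear norms add. With $\tau=\|\mathscr H(y)-M\|_*$, optimality in (2) gives
$$\|M\|_*+\tau\ge\|\mathscr H(y)+\Delta\|_*\ge\|M+\Delta'\|_*-\tau-\tfrac16\|\Delta\|_*\ge\|M\|_*-\tau+\tfrac23\|\Delta\|_* .$$
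This is (5). ∎

*Proof of Corollary 1.* Let $P$ project onto the span of the vectors $(z_\ell^a)_{a<N}$. Apply Theorem 2 with $M=\mathscr H(x)$ and $\rho_i=\min(r,|D_i|)$. Since $|D_i|\le2^{i+1}$ and the bands with $2^i>N$ are empty, we can take $R=Cr\log(en/r)$.

For undamped sources, we claim that $P_{aa}\le Cr^2/N$ for all $a$. This is trivial if $2r^2>N$. Otherwise let $d=\lfloor N/(2r)\rfloor\ge N/(4r)$. By a lemma of Halász [15], there is a polynomial $f$ of degree at most $d$ with $f(0)=1$, $f(1)=0$, and $|f|\le e^{2/d}$ on the unit circle.

The polynomial $\Phi(z)=\prod_\ell f(\bar z_\ell z)=\sum_k\Phi_kz^k$ has degree at most $N/2$, has $\Phi_0=1$, and vanishes at every source. For $u$ in the range of $P$ and $a\le(N-1)/2$, it follows that $u[a]=-\sum_{k\ge1}\Phi_ku[a+k]$. Cauchy–Schwarz and Parseval give
$$|u[a]|^2\le(e^{4r/d}-1)\|u\|_2^2\le C(r^2/N)\|u\|_2^2.$$
Reversing the order of the rows handles the other values of $a$ and proves the claim. We may therefore use $\rho_i=\min(r,Cr^2|D_i|/N)$ and $R=Cr\log(2r)$. ∎

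The claim also shows that the first-row condition of [7] fails for all undamped scenes once $n\ge Cr^2\log n$.

### D. Proof of Theorem 1

The estimates $\rho_i$ need not dominate the true scores. We show that they dominate the scores of another projector, which captures most of the second scene.

Let $P$ project onto the span of the vectors $(z_\ell^a)_{a<N}$, and take the sets $S_j$ of Lemma 2 for $P$ and $\eta$. These sets are deterministic, and $|S_j|\le9r/\eta^2$. Write $\sim$ for $\sim_\eta$, and let $\lambda=C\log(2/\eta)\ge1$ bound the number of bands related to a window. We assume $B\ge r$, and we choose a number $K\ge1$ below.

*Step 1: comparison of the snapshots.* Let $Z_1,Z_2$ each have law $\mathcal{CN}(m,v)$, and put $s^2=|m|^2+v$. We claim that
$$\mathbb E\big(|Z_2|-K|Z_1|\big)_+\le CK^{-1/2}\,\mathbb E|Z_1|. \tag{11}$$
This is trivial if $v=0$. Otherwise, the density of $Z_1$ is at most $4/(\pi s^2)$ on the disc $|z|\le s/4$. This is immediate for $v\ge s^2/4$. For smaller $v$, the disc is at distance at least $s/2$ from $m$, and the density there is at most $e^{-s^2/(4v)}/(\pi v)\le4/(\pi s^2)$.

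Consequently, $\Pr\{|Z_1|<us\}\le16u^2$ for all $u>0$, and hence $s\le C\,\mathbb E|Z_1|$. Moreover,
$$\big(|Z_2|-K|Z_1|\big)_+\le\frac{|Z_2|^2}{s\sqrt K}+|Z_2|\,\mathbf 1\{|Z_1|<s/\sqrt K\}.$$
By Cauchy–Schwarz, the right side has mean at most $5s/\sqrt K$, which proves (11).

Put $\zeta_j=\sum_t\big(|c_j(x_2)(t)|-K|c_j(x_1)(t)|\big)_+$. Each coefficient is a linear function of the amplitudes. Thus (11) and Lemma 1 give $\mathbb E\sum_j\zeta_j\le C\alpha/\sqrt K$.

*Step 2: the first snapshot.* Apply Lemma 3 to $S_j$ and the progression of window $j$, obtaining a function $X_j$. Put $\chi_j=\sum_tX_j(t)|c_j(x_1)(t)|$. The progressions are independent of $x_1$, so
$$\mathbb E\sum_j\chi_j\le\frac{Cr\alpha}{\eta^2B}.$$
Since $\beta(\cdot)$ is a seminorm, (9) gives $\beta(g_j(x_1))\le\beta_j+\|c_j(w_1)\|_1$. Therefore
$$\|c_j(x_2)\|_{S_j}\le2K\beta_j+2K\|c_j(w_1)\|_1+K\chi_j+\zeta_j. \tag{12}$$

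*Step 3: the mass of each band.* Put $M=\mathscr H(x_2)$, and take a polar decomposition $M=GU$ with $G\succeq0$ and $U$ unitary. Then $\operatorname{rank}G\le r$ and $\operatorname{tr}G=\|x_2\|_{\mathscr H}$. Since $M=MP^{\mathsf T}$, (6) gives
$$G=\sum_{j,t}c_j(x_2)(t)\,A_{jt}P^{\mathsf T}U^{\mathsf H}.$$
For $t\notin S_j$, symmetry gives $\|A_{jt}P^{\mathsf T}\|_*=\|PA_{jt}\|_*\le4\eta$. For $t\in S_j$, split $A_{jt}$ into $Q_jA_{jt}$ and $(I-Q_j)A_{jt}$. We obtain $G=\sum_jQ_jW_j+\Xi$, where
$$\|W_j\|_*\le3\|c_j(x_2)\|_{S_j},\qquad \|\Xi\|_*\le4C_1\eta\|x_2\|_{\mathscr H}.$$

Let $\gamma_i=\sum_{a\in D_i}G_{aa}$. The absolute values of the diagonal entries of a matrix sum to at most its nuclear norm. Together with (12), this yields
$$\gamma_i\le6K\sum_{j:\,i\sim j}\beta_j+\xi_i, \tag{13}$$
where the numbers $\xi_i\ge0$ satisfy
$$\xi:=\sum_i\xi_i\le C\eta\|x_2\|_{\mathscr H}+C\lambda\Big(K\|w_1\|_{\mathscr H}+\sum_j(K\chi_j+\zeta_j)\Big). \tag{14}$$

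*Step 4: a projector with the estimated scores.* Put $\theta=12K\sum_j\beta_j/B$, so that $\theta\rho_i=12K\sum_{j:\,i\sim j}\beta_j$. Call band $i$ *good* if $\gamma_i\le\theta\rho_i$. By (13), every other band has $\gamma_i\le2\xi_i$.

Let $\Pi$ be the coordinate projector onto the good bands. Let $P'$ be the spectral projector of $\Pi G\Pi$ for the eigenvalues exceeding $\theta$. If $\theta>0$, then $P'\preceq\Pi G\Pi/\theta$. If $\theta=0$, then $\Pi G\Pi=0$ and $P'=0$. In both cases,
$$\mu_i(P')\le\rho_i\quad\text{for all }i.$$

Removing the other bands lowers the trace of $G$ by at most $2\xi$. Removing the small eigenvalues lowers it by at most a further $r\theta$. Thus $\operatorname{tr}((I-P')G)\le2\xi+r\theta$. Since $M$ is symmetric,
$$\|M-P'MP'^{\mathsf T}\|_*\le2\|(I-P')G\|_*\le2\|(I-P')G^{1/2}\|_{\rm F}\|G^{1/2}\|_{\rm F}\le2\sqrt{(2\xi+r\theta)\|x_2\|_{\mathscr H}}.$$

Neither $P'$ nor $\rho$ depends on the random steps of the second array. We can therefore apply Theorem 2 conditionally, with the matrix $P'MP'^{\mathsf T}$. With probability at least $1-\delta$,
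$$\|\widehat y_2-x_2\|_{\mathscr H}\le4\|w_2\|_{\mathscr H}+6\sqrt{(2\xi+r\theta)\|x_2\|_{\mathscr H}}. \tag{15}$$

*Step 5: parameters.* By (9) and Lemma 1, $\sum_j\beta_j\le C_1(\|x_1\|_{\mathscr H}+\|w_1\|_{\mathscr H})$. Combining this with (14) gives $2\xi+r\theta\le Y+C\lambda K\|w_1\|_{\mathscr H}$, where $Y\ge0$ and
$$\mathbb EY\le C\alpha\Big(\eta+\frac\lambda{\sqrt K}+\frac{\lambda Kr}{\eta^2B}\Big).$$
Choose $\eta$, then $K$, then the integer $B/r$, so that $\mathbb EY\le\varepsilon^4\alpha/1296$. Each of $1/\eta$, $K$ and $B/r$ can be taken to be at most $\varepsilon^{-C}$. Put $\delta=\varepsilon/3$.

By Markov's inequality, with probability at least $1-\varepsilon$, the bound (15) holds together with $Y\le\varepsilon^3\alpha/432$ and $\|x_2\|_{\mathscr H}\le3\alpha/\varepsilon$. The last term of (15) is then at most
$$\frac{\varepsilon\alpha}2+C\sqrt{\lambda K\alpha\|w_1\|_{\mathscr H}/\varepsilon}\le\varepsilon\alpha+C\lambda K\varepsilon^{-2}\|w_1\|_{\mathscr H}.$$
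This proves (4).

Finally, (W2) gives $|\Omega_1|\le2\sum_j\min(B,p_j)\le CB\log(e+n/B)$. Since $\sum_i\rho_i\le\lambda B$, Theorem 2 gives $|\Omega_2|\le C_\varepsilon r\log(en/r)$. ∎

### E. Proof of Theorem 3

We use the following packing fact [13]. For $r<L$, there are at least $(L/(4r))^{r/2}$ subsets of $\mathbb Z_L$ of size $r$ whose pairwise intersections have fewer than $r/2$ points. Their symmetric differences have more than $r$ points.

*Counting observations.* Let $\mathcal X$ be a finite family of scenes with norms at most $1$ and pairwise distances above $1/10$. Suppose that each $x\in\mathcal X$ is within $\nu/2$ of a vector $\tilde x$ supported in a common index set $\mathcal I$.

For an array $\Omega$, give $\mathbb C^\Omega$ the quotient norm $\min\{\|w\|_{\mathscr H}:w|_\Omega=v\}$. The vectors $\tilde x|_\Omega$ lie in the ball of radius $2$ in a subspace of complex dimension $|\Omega\cap\mathcal I|$. By comparison of volumes, this ball has a $\nu/2$-net with at most $(9/\nu)^{2|\Omega\cap\mathcal I|}$ points. Fix one such net for each $\Omega$. A perturbation of norm at most $\nu$, depending only on $x$ and $\Omega$, moves $x|_\Omega$ to a point of the net. Use this perturbation in every snapshot.

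Now fix the randomness of the scheme, and suppose that it makes at most $m'$ activations in $\mathcal I$. By induction over the snapshots, it can see at most $(9/\nu)^{2m'}$ different sequences of observations. Each output is within $1/20$ of at most one scene in $\mathcal X$. For a uniformly random $x\in\mathcal X$, the success probability is therefore at most
$$(9/\nu)^{2m'}/|\mathcal X|. \tag{16}$$

*Part (a).* For the packing sets $S\subset\mathbb Z_N$, put
$$x_S[k]=\frac1{rN}\sum_{t\in S}\omega(kt/N).$$
The vectors $(\omega(at/N))_{a<N}$ are orthogonal. Hence $\|x_S\|_{\mathscr H}=1$ and $\|x_S-x_{S'}\|_{\mathscr H}=|S\triangle S'|/r>1$. Apply (16) with $\mathcal I$ equal to the whole array. A reliable scheme of cost $m$ must satisfy
$$(9/\nu)^{2m}\ge\tfrac23\big(N/(4r)\big)^{r/2},$$
which proves (a).

*Part (b).* Choose an integer $T\ge2$ with $9/T+8e^{-T/2}\le\nu/2$. Let $L$ range over the powers of $2T^2$ in $[\sqrt{rN},N]$. For $n\ge C_\nu r$, there are $J\ge c_\nu\log(n/r)$ such scales, and all of them exceed both $r$ and $T$. The intervals $\mathcal I_L=(L/T,\,2TL)$ are pairwise disjoint.

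At scale $L$, put $z_t=e^{-1/L}\omega(t/L)$. For the packing sets $S\subset\mathbb Z_L$, define
$$x_S[k]=\frac1{rL}\sum_{t\in S}z_t^k.$$
The vector $u=(z_t^a)_{a<N}$ satisfies $\|u\|_2^2\le(1-e^{-2/L})^{-1}\le L$. Hence $\|x_S\|_{\mathscr H}\le1$.

Multiply the leading $L\times L$ block of $\mathscr H(x_S-x_{S'})$ on both sides by $\operatorname{diag}(e^{a/L})$, whose spectral norm is at most $e$. By orthogonality, the result has nuclear norm $|S\triangle S'|/r>1$. It follows that
$$\|x_S-x_{S'}\|_{\mathscr H}>e^{-2}>1/10.$$

We next localize these scenes. The vector $\tilde x_S=(V_{TL}-V_{L/T})\,x_S$ is supported in $\mathcal I_L$. Consider one source, with Hankel matrix $uu^{\mathsf T}$.

- Its product with $V_{L/T}$ involves at most $3L/T$ rows and columns, on which $|u[a]|\le1$. This part has nuclear norm at most $9L/T$.
- Let $u'$ be the truncation of $u$ to $a\le TL/2$. The multiplier $1-V_{TL}$ has norm at most $4$ and annihilates $u'u'^{\mathsf T}$. The part it retains has nuclear norm at most $8\|u\|_2\|u-u'\|_2\le8Le^{-T/2}$.

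Therefore $\|x_S-\tilde x_S\|_{\mathscr H}\le9/T+8e^{-T/2}\le\nu/2$.

Finally, consider a non-adaptive scheme of cost $m$. The law of its arrays does not depend on the scene. At some scale $L$, its expected number of activations in $\mathcal I_L$ is thus at most $m/J$. This number exceeds $3m/J$ with probability at most $1/3$. The family at that scale has at least $(N/(16r))^{r/4}$ scenes, so reliability and (16) require
$$\frac23\le\frac13+(9/\nu)^{6m/J}\Big(\frac N{16r}\Big)^{-r/4}.$$
Taking logarithms and adjusting the constants gives $m\ge c_\nu\, r\log^2(n/r)$ for $n\ge C_\nu r$. ∎
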